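# A Short Convergence Proof for Optimal Learning with a Local Parametric Belief Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the search for the best of finitely many alternatives when each measurement is noisy. Cheng, Jamshidi and Powell proposed a knowledge gradient policy for this problem, HKG-RBF, whose beliefs combine local linear models at several scales. Their main theorem states that the policy measures every alternative infinitely often, almost surely. We give a short, self-contained proof. A sign argument keeps the regression coefficients bounded, and a single subsequential limit then yields the theorem. The proof uses neither a closed form for the knowledge gradient nor convergence of the coefficients, and it applies to every fixed vector of true means.

**Keywords** Ranking and selection · Knowledge gradient · Local parametric model · Consistency

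## 1 Introduction

We consider an experimenter who measures one alternative at a time, always choosing the measurement with the largest immediate value of information. Such a rule has no forced exploration, so it might in principle abandon an alternative forever. The main theorem of [3] excludes this for the hierarchical knowledge gradient policy with radial basis functions (HKG-RBF).

One-step value of information rules for ranking and selection go back to [8]. [6] analyzes the knowledge gradient for independent beliefs, and [7] treats correlated beliefs. [10] combines estimates from several levels of aggregation, and [1] does the same with kernel estimators. [3] builds its levels from the Dirichlet cloud (DC-RBF) approximation of [9]. The convergence proofs in this literature compare an alternative that is measured infinitely often with one that is not, and we keep this comparison.

A second line of work gives general conditions for consistency. [5] does so for Bayesian sampling policies, and [2] for Gaussian process designs. From these papers and [7] we take the idea of passing to a limit in which information has no value. Their theorems concern exact posterior distributions, which the HKG-RBF estimates are not.

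The only proof for HKG-RBF that we know is the one in [3]. It starts from a martingale property of the local coefficients, which is asserted without proof. It then writes the knowledge gradient as a sum over the breakpoints of a piecewise linear envelope, splits the slopes according to their limiting behavior, and bounds the sum from both sides using the normal loss function.

Our contributions are as follows: 1) we replace the analysis of the envelope by the fact that a zero knowledge gradient forces equal slopes; 2) we replace the martingale property by a deterministic bound, whose proof adapts the sign argument of [11] for weighted least squares (see also [4]); 3) we obtain the theorem for every fixed truth, whether or not the local models are correct.

Section 2 sets up the sampling model, and Section 3 records two properties of the knowledge gradient. Sections 4 and 5 restate the policy of [3]. Section 6 proves the theorem, using two short lemmas proved in Appendix A. Appendix B concerns the definition of the policy and is not part of the proof.

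## 2 Model

Let $\mathcal X$ be a finite set of alternatives. We identify each alternative with its nonzero vector of regressors $x\in\mathbb R^d$, which may include an intercept. Alternative $x$ has an unknown mean $\mu_x$ and a known sampling variance $\lambda_x>0$. At time $n$ we choose $x^n$ and observe

$$\hat y^{n+1}=\mu_{x^n}+\epsilon^{n+1}.$$

Let $\mathcal F^n$ be the history up to and including the choice of $x^n$. Given $\mathcal F^n$, the error $\epsilon^{n+1}$ has distribution $\mathcal N(0,\lambda_{x^n})$.

We treat $\mu$ as fixed and arbitrary. The Bayesian statements of [3] follow by integrating over the prior.

## 3 Knowledge Gradient with Correlated Beliefs

For $a,b\in\mathbb R^{\mathcal X}$ and a standard normal variable $Z$, define as in [7]

$$h(a,b)=\mathbb E\Big[\max_z\,(a_z+b_zZ)\Big]-\max_z a_z .$$

We need two properties.

**(H1)** *The function $h$ is Lipschitz, and $h(a,0)=0$.* The maximum is Lipschitz in the supremum norm, and $\mathbb E|Z|<\infty$.

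**(H2)** *If $h(a,b)\le 0$, then all coordinates of $b$ are equal.* Choose $i$ with $a_i=\max_z a_z$, so that

$$h(a,b)=\mathbb E\max_z\big(a_z-a_i+(b_z-b_i)Z\big).$$

The term $z=i$ makes the integrand nonnegative. If some $b_z\ne b_i$, the integrand is positive for $Z$ in a half-line, and so $h(a,b)>0$.

## 4 Dirichlet Cloud Radial Basis Function Model

A DC-RBF model has finitely many clouds $j=1,\dots,N_c$. Cloud $j$ carries a coefficient estimate $\theta_j^n$ and a covariance matrix $\Sigma_j^n$. Until it receives data, these equal its prior values $\theta_j^0$ and $\Sigma_j^0$, with $\Sigma_j^0$ positive definite.

The number $N_c$ counts all clouds that are ever used and may depend on the sample path. Its finiteness is implicit in [3], where Lemma 2 passes from a bound for each cloud to a bound over all clouds and all times.

Let $p_j^n(z)=\varphi_j^n(z)/\sum_i\varphi_i^n(z)$ be the normalized kernel of cloud $j$ at $z$. The estimate of $\mu_z$ and its variance are

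$$f_z^n=\sum_j p_j^n(z)\,z^T\theta_j^n,\qquad (\sigma_z^n)^2=\sum_j p_j^n(z)^2\,z^T\Sigma_j^n z. \tag{1}$$

### 4.1 Recursive Update

A measurement of $x$ at time $n$ is assigned to one cloud $I=I^n(x)$, determined before the observation is made. With $\gamma=\lambda_x+x^T\Sigma_I^nx$, that cloud is updated by

$$\theta_I^{n+1}=\theta_I^n+\frac{\hat y^{n+1}-x^T\theta_I^n}{\gamma}\,\Sigma_I^nx,\qquad \Sigma_I^{n+1}=\Sigma_I^n-\frac{\Sigma_I^nxx^T\Sigma_I^n}{\gamma}. \tag{2}$$

In [3], the assignment is based on the distances to the cloud centers, and the center and width of the chosen kernel are also updated. Our proof allows any such rules. The only property of the normalized kernels that it uses is that they are nonnegative and sum to one.

### 4.2 Predictive Intercepts and Slopes

Let $\tilde p_j(z)$ denote the normalized kernels as they would be after measuring $x$ at time $n$, and put

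$$r_z^n(x)=\tilde p_I(z)\,\frac{z^T\Sigma_I^nx}{\gamma}.$$

The next estimate at $z$ is modeled as $a_z^n(x)+b_z^n(x)Z$, where

$$a_z^n(x)=\sum_j\tilde p_j(z)\,z^T\theta_j^n+r_z^n(x)\big(f_x^n-x^T\theta_I^n\big), \tag{3}$$

$$b_z^n(x)=r_z^n(x)\sqrt{\lambda_x+(\sigma_x^n)^2}. \tag{4}$$

These are equations (17) and (18) of [3]. The residual in (3) is printed there with $z^T\theta_I^n$ in place of $x^T\theta_I^n$. We use only the boundedness of (3), so the proof covers both forms.

## 5 The Hierarchical Policy

Let $\mathcal G$ be a finite set of levels containing $0$. Each level $g\neq0$ is a DC-RBF model, and we add a superscript $g$ to its quantities.

Level $0$ is a lookup table with independent normal priors, of means $m_z^0$ and variances $s_z^0\in(0,\infty)$. If $z$ has been measured $N_z^n$ times with average $\bar y_z^n$, its variance and mean are

$$s_z^n=\Big(\frac1{s_z^0}+\frac{N_z^n}{\lambda_z}\Big)^{-1},\qquad m_z^n=s_z^n\Big(\frac{m_z^0}{s_z^0}+\frac{N_z^n\bar y_z^n}{\lambda_z}\Big). \tag{5}$$

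At this level,

$$f_z^{0,n}=a_z^{0,n}(x)=m_z^n,\qquad(\sigma_z^{0,n})^2=s_z^n,\qquad b_z^{0,n}(x)=\mathbf 1_{\{z=x\}}\frac{s_x^n}{\sqrt{\lambda_x+s_x^n}}. \tag{6}$$

Each level has a bias term $v_z^{g,n}$, with $v_z^{0,n}=0$. This may be the conditional bias defined in [3] or its approximation $f_z^{g,n}-f_z^{0,n}$. The levels receive weights

$$w_z^{g,n}\propto\big((\sigma_z^{g,n})^2+(v_z^{g,n})^2\big)^{-1},\qquad\sum_{g\in\mathcal G}w_z^{g,n}=1. \tag{7}$$

From now on, $f$, $a$ and $b$ without a level superscript denote the aggregates

$$\big(f_z^n,\;a_z^n(x),\;b_z^n(x)\big)=\sum_{g\in\mathcal G}w_z^{g,n}\big(f_z^{g,n},\;a_z^{g,n}(x),\;b_z^{g,n}(x)\big). \tag{8}$$

The HKG-RBF policy chooses, with ties broken arbitrarily,

$$x^n\in\arg\max_x\nu_x^n,\qquad \nu_x^n=h\big(a^n(x),b^n(x)\big). \tag{9}$$

This is the score that [3] computes through its equation (7) and analyzes in its convergence proof (see also Appendix B).

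## 6 Convergence Results

We now prove Theorem 1 and Corollary 1 of [3]. Both rest on Assumption 2 of that paper, which says that the upper levels remain biased:

$$\liminf_{n\to\infty}|v_z^{g,n}|>0\qquad\text{for all } g\ne0 \text{ and } z\in\mathcal X. \tag{A}$$

Assumption 1 of [3], a bound on correlations, is not needed. From Appendix A we use that sample averages obey the strong law (Lemma 1), that the parameters of each cloud stay bounded (Lemma 2a), and that $\Sigma_j^nu\to0$ if cloud $j$ receives alternative $u$ infinitely often (Lemma 2b).

**Theorem 1** *On almost every sample path satisfying (A), the HKG-RBF policy measures each alternative infinitely often.*

*Proof* Fix a path on which (A) and Lemma 1 hold. The means $m_z^n$ are bounded by Lemma 1, and the cloud parameters are bounded by Lemma 2a. All weights lie in $[0,1]$, and $\gamma\ge\lambda_x$. Hence $f$, $a$ and $b$ are bounded in $n$, at each level and in aggregate. By (7) and (A), there is a constant $C$ such that, for all $z$ and all large $n$,

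$$\frac1{w_z^{0,n}}=1+\sum_{g\ne0}\frac{s_z^n}{(\sigma_z^{g,n})^2+(v_z^{g,n})^2}\le1+Cs_z^n. \tag{10}$$

Suppose that $x$ is measured only finitely often. By the pigeonhole principle, there is an infinite sequence of times at which the policy measures the same alternative $u\neq x$ and assigns it to the same cloud $I_g$ at each level $g\ne0$. By boundedness, we may thin this sequence so that $(a^n(x),b^n(x))$ converges to some $(a,b)$. All limits below are taken along it.

We have $s_u^n\to0$ by (5), and $\Sigma_{I_g}^{g,n}u\to0$ by Lemma 2b. Thus (4), (6) and (8) give $b^n(u)\to0$. Since the policy chooses $u$ at these times, (H1) gives

$$h(a,b)=\lim\nu_x^n\le\lim\nu_u^n=0 .$$

By (H2), it follows that $b_u=b_x$.

However, $b_u=0$. Indeed, (10) gives $w_u^{0,n}\to1$, while $b_u^{0,n}(x)=0$ and the slopes of the other levels are bounded.

On the other hand, $b_x>0$. The variance $s_x^n$ is eventually a constant $s>0$. For $g\ne0$, the slope $b_x^{g,n}(x)$ is a nonnegative multiple of $x^T\Sigma_I^{g,n}x\ge0$. Keeping only level $0$ in (8) and using (10), we obtain

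$$b_x\ge\frac1{1+Cs}\cdot\frac{s}{\sqrt{\lambda_x+s}}>0 .$$

This contradicts $b_u=b_x$. ∎

**Corollary 1** *On almost every sample path satisfying (A), $f_z^n\to\mu_z$ for all $z$. Consequently, for all large $n$, every maximizer of $f^n$ is an optimal alternative.*

*Proof* Theorem 1, Lemma 1 and (5) give $s_z^n\to0$ and $m_z^n\to\mu_z$. By (10), $w_z^{0,n}\to1$. The estimates of the other levels are bounded, so $f_z^n\to\mu_z$. The second claim follows because $\mathcal X$ is finite. ∎

Equation (7) gives no separate weight to the prior, which is the choice made in practice in [3]. A fixed positive prior precision would add to (8) a term with constant intercept and zero slope. This only enlarges $C$ in (10), and both proofs are unchanged.

## 7 Conclusion

The convergence of HKG-RBF comes down to a comparison of two slopes. Measuring a neglected alternative would still move its own estimate, but in the limit it would not move the estimate of an alternative measured infinitely often. Since the intercepts are bounded, the value of that measurement cannot vanish.

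The argument does not depend on the shape of the kernels or on the rule that assigns measurements to clouds. Like the argument in [3], it uses the bias condition (A) and a finite number of clouds. We have not addressed whether either can be dropped.

## A Proofs

Both lemmas hold under any measurement policy. The first is the usual strong law for adaptively selected observations. It uses two textbook facts [12, Chapter 12]: a martingale bounded in $L^2$ converges almost surely, and convergence of $\sum_k e_k/k$ implies $(e_1+\dots+e_k)/k\to0$ (Kronecker's lemma).

**Lemma 1** *Consider either all observations of an alternative $z$, or those assigned to a given cloud. Let $k^n$ be their number at time $n$ and $\bar y^n$ their average, with $\bar y^n=0$ if $k^n=0$. Almost surely, for all such choices, $\bar y^n$ is bounded, and $\bar y^n\to\mu_z$ if $k^n\to\infty$.*

*Proof* Since $k^{n+1}$ is $\mathcal F^n$-measurable, the partial sums of

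$$\sum_{n:\;k^{n+1}>k^n}\frac{\epsilon^{n+1}}{k^{n+1}}$$

form a martingale with second moments at most $\lambda_z\sum_{k\ge1}k^{-2}$. The series therefore converges almost surely. If $k^n\to\infty$, Kronecker's lemma gives $\bar y^n\to\mu_z$. Otherwise $\bar y^n$ is eventually constant. There are only countably many choices of alternative, level and cloud index. ∎

**Lemma 2** *Fix a path on which Lemma 1 holds, and a cloud with parameters $(\theta^n,\Sigma^n)$.*

*(a) The sequences $\theta^n$ and $\Sigma^n$ are bounded.*

*(b) If the cloud receives alternative $u$ infinitely often, then $\Sigma^nu\to0$.*

*Proof* Let $k_z^n$ and $\bar y_z^n$ be the number and average of the observations of $z$ in this cloud, and let $P=(\Sigma^0)^{-1}$. The update (2) adds $xx^T/\lambda_x$ to $\Sigma^{-1}$ and adds $x\hat y^{n+1}/\lambda_x$ to $\Sigma^{-1}\theta$. Summing these increments gives

$$(\Sigma^n)^{-1}=P+\sum_z\frac{k_z^n}{\lambda_z}zz^T,\qquad P(\theta^n-\theta^0)+\sum_z\frac{k_z^n}{\lambda_z}\big(z^T\theta^n-\bar y_z^n\big)z=0. \tag{11}$$

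(a) The first identity gives $0\prec\Sigma^n\preceq\Sigma^0$. If $\theta^n$ is unbounded, choose a subsequence on which $\|\theta^n\|\to\infty$ and $\theta^n/\|\theta^n\|$ converges to a unit vector $\eta$. Multiplying the second identity by $\eta^T/\|\theta^n\|$ gives

$$\frac{\eta^TP(\theta^n-\theta^0)}{\|\theta^n\|}+\sum_z\frac{k_z^n}{\lambda_z}\left[\frac{(z^T\theta^n-\bar y_z^n)(z^T\eta)}{\|\theta^n\|}\right]=0 .$$

The first term tends to $\eta^TP\eta>0$. If $z^T\eta=0$, the bracket is zero. Otherwise it tends to $(z^T\eta)^2>0$, because $\bar y_z^n$ is bounded. The sum has finitely many terms, so the left side is eventually positive, a contradiction.

(b) Put $q=\Sigma^nu$ and $t=u^Tq$. By (11),

$$t=q^T(\Sigma^n)^{-1}q\ge q^TPq+\frac{k_u^n}{\lambda_u}t^2 .$$

Hence $q^TPq\le t-k_u^nt^2/\lambda_u\le\lambda_u/(4k_u^n)\to0$. Since $P$ is positive definite, $q\to0$. ∎

## B A Remark on the Definition of the Score

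A display in Section 4.2 of [3] subtracts $\max_zf_z^n$ from the expected maximum, whereas the formula used there for computation and in the convergence proof subtracts $\max_za_z^n(x)$. Read literally, the display defines the score

$$\bar\nu_x^n=\nu_x^n+\max_za_z^n(x)-\max_zf_z^n .$$

The following example shows that the theorem can fail for $\bar\nu$, so it should be read as a statement about (9).

Take $\mathcal X=\{1,-1\}\subset\mathbb R$ and $\lambda_z=s_z^0=1$, with $m_1^0=2L$ and $m_{-1}^0=0$ for a large constant $L$. Use one upper level with a separate cloud for each $z$, started at $\theta_z^0=zm_z^0$ and $\Sigma_z^0=1$. A one-point cloud has zero empirical variance, so its Gaussian kernel needs a default width. Fix this width so that $p_z(z)=2/3$.

Suppressing $n$, we always have $\theta_z=zm_z$ and $\Sigma_z=s_z$. With $S=m_1+m_{-1}$, the approximate bias and the intercepts satisfy

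$$v_z^1=f_z^1-m_z=-\frac S3,\qquad a_z(x)-f_z=-w_z^1\,r_z(x)\,\frac S3 .$$

Suppose that alternative $1$ has not been measured and that $|m_{-1}|\le L$. Then $L\le S\le3L$, so $w_z^1\le9/L^2$ and $w_1^1\ge1/(2+L^2)$. Both $f_z$ and $a_z(x)$ equal $m_z+O(1/L)$, so both are maximized at $z=1$ with a margin of at least $L/2$. Moreover, $r_1(1)=1/3$, $r_1(-1)<0$ and $|b_z(x)|\le1$. For large $L$, it follows that

$$\bar\nu_1\le\mathbb E\big(2|Z|-L/2\big)^+-\frac{L}{9(2+L^2)}<0<\bar\nu_{-1}.$$

The rule based on $\bar\nu$ therefore measures $-1$ for as long as $|m_{-1}|\le L$.

Under the prior $\mu_{-1}\sim\mathcal N(0,1)$, the means produced by repeatedly measuring $-1$ form a martingale with second moments at most $1$. By Kolmogorov's maximal inequality, they remain in $[-L,L]$ with probability at least $1-L^{-2}$. On that event (A) holds, yet alternative $1$ is never measured.
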